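# Explainable $k$-Means with $Bk$ Leaves: The Price Is $\Theta(1+\log^2 k/\log^2 B)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how the price of explainability for $k$-means falls as the threshold decision tree grows. For every $B\ge 2$, the price with $Bk$ leaves is $\Theta(1+\log^2k/\log^2B)$. In particular, for every fixed $\gamma\in(0,1]$, a tree with $k^{1+\gamma}$ leaves is within a *constant* factor $O(1/\gamma^2)$ of the optimal unconstrained clustering, in any dimension. For $(1+\delta)k$ leaves with $\delta\in(0,1)$, our algorithm is $O(\delta^{-1}\log^2k)$ competitive. This improves the $O(\delta^{-1}\log^2k\log\log k)$ bound of Makarychev and Shan (STOC 2022) and matches their lower bound. The algorithm runs in expected polynomial time and never exceeds its budget of leaves.

## 1 Introduction

A set $C$ of $k$ centers clusters a data set $X\subset\mathbb R^d$ by sending each point to its nearest center. The $k$-means cost of this clustering is
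$$\operatorname{cost}(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2 .$$
The nearest center can depend on all $d$ features of a point, so the assignment may be hard to explain. Dasgupta, Frost, Moshkovitz, and Rashtchian (2020) suggested assigning points by a *threshold tree*, whose internal nodes each compare one feature with a number. The *price of explainability* is the worst-case ratio between the cost of the best such tree and the optimal $k$-means cost $\operatorname{OPT}_k(X)$.

With exactly $k$ leaves, the price is $\tilde\Theta(k)$. Frost, Moshkovitz, and Rashtchian (2020) proposed using more leaves while keeping $k$ cluster labels. Makarychev and Shan (2022) proved that this helps dramatically: for $\delta\in(0,1)$, their tree has at most $(1+\delta)k$ leaves in expectation and competitive ratio $O(\delta^{-1}\log^2k\log\log k)$. They also proved a lower bound of $\Omega(\delta^{-1}\log^2k)$ for $\ln^3k/\sqrt k<\delta<1/100$.

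These results do not determine the price for larger trees. The lower bound stops at $1.01k$ leaves. The upper bound stays at $\log k\log\log k$ or above for every setting of the algorithm's parameters. We find the rest of the curve, and in particular the number of leaves needed for a constant price.

### 1.1 Our Results

For $\delta>0$, put
$$b=\ln(1+\delta),\qquad \alpha(k,\delta)=1+\frac{\ln^2k}{b+b^2}.$$

**Theorem 1.1.** *There is a randomized algorithm with expected polynomial running time that takes a data set $X$, a set $C$ of $k$ centers, and any $\delta>0$. It returns a threshold tree $\mathcal T$ with at most $(1+\delta)k$ leaves, labeled by centers from $C$, such that*
$$\mathbf E[\operatorname{cost}(X,\mathcal T)]\le O(\alpha(k,\delta))\cdot\operatorname{cost}(X,C).$$

The bound is optimal, even against trees that may give every leaf its own center.

**Theorem 1.2.** *For every sufficiently large $k$ and every $\delta\ge k^{-1/10}$, there is a data set $X$ with $\operatorname{OPT}_k(X)>0$ on which every threshold tree with at most $(1+\delta)k$ leaves has cost $\Omega(\alpha(k,\delta))\cdot\operatorname{OPT}_k(X)$.*

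All hidden constants are absolute, and we have not optimized them. The table shows some special cases. In its last three rows, the earlier bound is what the analysis of Makarychev and Shan gives when their sharing strip is widened.

| Number of leaves | Earlier upper bound | Price |
|---|---|---|
| $(1+\delta)k$, with $k^{-1/10}\le\delta<1$ | $O(\delta^{-1}\log^2k\log\log k)$ | $\Theta(\delta^{-1}\log^2k)$ |
| $Bk$, with $2\le B\le k$ | $O(\log^2k\log\log k/\log B)$ | $\Theta(\log^2k/\log^2B)$ |
| $k\log k$ | $O(\log^2k)$ | $\Theta((\log k/\log\log k)^2)$ |
| $k^{1+\gamma}$, with $1/\ln k\le\gamma\le1$ | $O(\gamma^{-1}\log k\log\log k)$ | $\Theta(1/\gamma^2)$ |

Together with the lower bound of Makarychev and Shan, these theorems settle the price for all $\delta>\ln^3k/\sqrt k$. We make no tightness claim for smaller $\delta$.

For large $k$ and $b>\ln^{1/4}k$, our algorithm reads only $C$, and its guarantee holds for each point of $\mathbb R^d$ separately. For smaller trees it also reads $X$, which the algorithm of Makarychev and Shan does not.

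### 1.2 Related Work

For trees with $k$ leaves, Dasgupta et al. (2020) proved ratios $O(k^2)$ for $k$-means and $O(k)$ for $k$-medians. The $k$-means ratio was reduced to $\tilde O(k)$ by Makarychev and Shan (2021), Gamlath, Jia, Polak, and Svensson (2021), and Esfandiari, Mirrokni, and Narayanan (2022). The last two papers also give an $\Omega(k)$ lower bound. Gupta, Pittu, Svensson, and Yuan (2023) obtained $O(k\log\log k)$. For $k$-medians, that paper and Makarychev and Shan (2023) proved the optimal ratio $O(\log k)$. Laber and Murtinho (2021) and Charikar and Hu (2022) gave bounds that depend on the dimension.

The closest work is Makarychev and Shan (2022). From it and its 2021 predecessor we take three ideas: random cuts whose density grows linearly with the distance from a median, sharing centers between children, and fallback centers. Keeping an anchor fixed along a branch appears in Makarychev and Shan (2021) and Makarychev, Papanikolaou, and Shan (2025). Our node durations are a discrete form of the exponential clocks in the two 2023 papers. We add gradual sharing through debts and tolls, the use of past anchors as candidate labels, and pardons analyzed by Hardy's inequality.

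Copying points across a cut is also familiar in nearest neighbor search, for example in Indyk (2001) and in the spill trees of Liu, Moore, Gray, and Yang (2004). Lemma 6.3 uses importance sampling of coordinates, as in feature selection for $k$-means (Boutsidis, Mahoney, and Drineas, 2009). Our hard instance has random grid centers, like that of Makarychev and Shan (2022). We analyze it through small-set expansion, in the spirit of Panigrahy, Talwar, and Wieder (2010).

## 2 Preliminaries

All norms are Euclidean unless marked otherwise. We assume that $k\ge2$ and that the centers are distinct. Let $X_c$ be the set of data points whose nearest center is $c$, with ties broken arbitrarily.

A *cut* $\omega=(i,\xi)$ divides $\mathbb R^d$ into $\{x_i\le\xi\}$ and $\{x_i>\xi\}$. A threshold tree has a cut at each internal node and a label in $\mathbb R^d$ at each leaf. We write $\mathcal T(x)$ for the label of the leaf reached by $x$, and $\operatorname{cost}(X,\mathcal T)=\sum_{x\in X}\|x-\mathcal T(x)\|^2$.

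During the construction we allow nodes with one child, which pass on every point, and nodes that no point reaches. Both kinds can be removed at the end. Our random thresholds have densities, so we ignore the null event that one equals a coordinate of a center or of a given point.

The *route of $x$ from a node $v$* is the downward path from $v$ that follows the side of $x$ at every binary node. It is defined even if $x$ does not reach $v$. Routes start at the root unless stated otherwise. Sums over a route range over its internal nodes.

A *median* of a weighted point set is a point $m$ such that, for each $i$, each open halfspace $\{x_i<m_i\}$ and $\{x_i>m_i\}$ contains at most half of the weight.

We use Hardy's inequality (Hardy, Littlewood, and Pólya, Theorem 327): for measurable $\phi\ge0$,
$$\int_0^\infty\Big(\frac1s\int_0^s\phi\Big)^2ds\le4\int_0^\infty\phi^2 .$$

## 3 Algorithm

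**Parameters.** By decreasing $\delta$, we may assume that $b\le\ln k$. We may also assume that $b\le1/2$ if $k$ is below an absolute constant $k_0$, chosen in Section 6.2. These changes increase $\alpha(k,\delta)$ by at most a constant factor. Set
$$\beta=\frac b{20},\qquad H=\log_2(ke^\beta),\qquad \eta=\frac{\beta}{1000H},\qquad \varepsilon=(1+\beta)\eta,\qquad G=e^{2\beta},\qquad \Lambda=224H .$$
Then $H\ge1+\beta$, $\eta\le10^{-3}$, $\varepsilon\le H$, and
$$H=\Theta(\ln k),\qquad H/\varepsilon=\Theta\big(\ln^2k/(b+b^2)\big).\tag{1}$$

**Nodes.** Each node $u$ holds a nonempty set $C_u\subseteq C$ of diameter $D_u$, and an *anchor* $m^u\in\mathbb R^d$. Each $c\in C_u$ has a *debt* $y_u(c)\in[0,1)$ and a *weight* $w_u(c)=e^{-\beta y_u(c)}$. Let $W_u$ be the total weight. The root holds all centers, with zero debts. A node is a leaf when $|C_u|=1$.

At node $u$, write a cut as $(i,\xi)$ with $\xi=m^u_i+\sigma r$, where $\sigma\in\{\pm1\}$ and $r>0$. The *height* of a center $c$ is $a(c)=\sigma(c_i-m_i^u)$. The side of the cut containing the anchor is *inner*, and the other side is *outer*. The cut is *admissible* if some center of $C_u$ is on its outer side. Each admissible cut has a *toll* $\kappa\ge1$, specified below.

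> **Splitting a node $u$ with $|C_u|\ge2$**
>
> 1. Let $\mu_u$ be the measure on admissible cuts with density $(r/\kappa)\,d\xi$ in each coordinate. Let $t_u$, the *duration* of $u$, be the reciprocal of its total mass. Draw a cut $\omega_u=(i,\xi)$ from $t_u\mu_u$, and denote its toll by $\kappa_u$.
> 2. Create an outer child. Create an inner child only if some center of $C_u$ is on the inner side.
> 3. Pass each $c\in C_u$ to the child on its own side, with its debt unchanged.
> 4. Define the *charge* $p_u(c)=\kappa_u|\xi-c_i|/(\varepsilon r)$. If the child opposite to $c$ exists and $y_u(c)+p_u(c)<1$, give it a *copy* of $c$ with debt $y_u(c)+p_u(c)$.
> 5. The inner child inherits $m^u$. The outer child computes a new anchor.

The root and the outer children are called *anchor nodes*. We use two variants of this procedure.

**List variant** (used when $b>\ln^{1/4}k$). An anchor node takes a weighted median of its centers as its anchor. Let $W_u^*$ be the total weight of the last anchor node at or above $u$. The toll is defined by
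$$2^{-\kappa}\,W_u^*=\sum_{c\in C_u:\ a(c)>r/2}w_u(c).\tag{2}$$
Weights never increase down the tree, so the right side lies between $e^{-\beta}$ and $W^*_u/2$. Hence $1\le\kappa\le H$. For fixed $i$ and $\sigma$, the toll is nondecreasing in $r$.

Each leaf receives a *list*. It consists of the leaf's own center and, for each anchor on the path from the root, a center of $C$ nearest to that anchor. In Section 6.2 we attach a small tree to each leaf to choose a label from its list.

**Pardon variant** (used when $b\le\ln^{1/4}k$). An anchor node takes an unweighted median of its centers. All tolls equal $1$, and each leaf is labeled by its center. In this range $\beta\le H^{1/4}/20$, so
$$\varepsilon\le10^{-4}H^{-1/2}.\tag{3}$$
A cut is *near* $c$ if $r/2<a(c)<2r$. Otherwise $|\xi-c_i|\ge r/2$, so the charge exceeds $1$ and $c$ is not copied.

Let $n_u(c)$ be the number of points of $X_c$ that $\omega_u$ separates from $c$, whether or not they reach $u$. Put
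$$\zeta=e^{2b/5}-1,\qquad \lambda=\Big(\frac{8G\Lambda}{\zeta}\Big)^2\frac{\operatorname{cost}(X,C)}k .$$
We add one rule to step 4.

> **Pardon.** Suppose that the child opposite to $c$ exists but $y_u(c)+p_u(c)\ge1$. If $c$ is unpardoned at $u$, the cut is near $c$, and $n_u(c)D_u^2>\lambda$, put $c$ into that child with debt $0$. Mark $c$ as pardoned in that child and its descendants.

In both variants, the sets $C_u$ are nested along every path. Finally, if the number of leaves ever exceeds $(1+\delta)k$, the algorithm starts over. We analyze a single run without this restart until Section 6.6.

## 4 Proof Overview

**Number of leaves.** In expectation, the copies made by a cut weigh $O(\eta)$ times as much as the centers on its outer side. A path has $O(H)$ outer steps, so the total weight grows by a factor $e^{O(\eta H)}=e^{O(\beta)}$. Every leaf has weight at least $e^{-\beta}$, which bounds the number of leaves.

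**Cost for large trees.** Fix a point $x$ and its nearest center $c$. Along the route of $x$, the debt of $c$ grows by $O(\|x-c\|^2/\varepsilon)$ per unit of duration, in expectation. So $c$ typically survives for a duration of order $\varepsilon/\|x-c\|^2$ or more. While it survives, the sum of $t_u\|c-m^u\|^2$ is $O(H)$ in expectation. Thus, if $c$ is lost, some past anchor is typically within squared distance $O(H/\varepsilon)\|x-c\|^2$ of it. This is the ratio we want. There are only $O(\log k)$ past anchors, and we can afford the leaves needed to choose among them.

**Cost for small trees.** Here we cannot afford to expand every leaf. Losing $c$ at node $u$ may cost $D_u^2$, and the difficulty is to sum these losses over all scales of $D_u$. There are three kinds of loss.

- A first loss at a near cut is either paid for or pardoned. Hardy's inequality bounds both options over all scales at once.
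- A loss after a pardon requires the debt to reach $1$ twice. Its probability decays quadratically in $D_u^2$, which is summable.
- Cuts that are not near $c$ separate it from $x$ at a rate with no factor $1/\varepsilon$. For them we can afford the logarithmic loss of a fallback argument.

## 5 Expected Number of Leaves

Let $\mathcal T_n$ be the tree truncated at depth $n$. Its number of leaves is nondecreasing in $n$; let $N$ be the limit. Let $N_{\rm par}$ be the number of pardons, which is zero in the list variant. The results for the list variant in this section and in Lemmas 6.1 and 6.2 hold for all $0<b\le\ln k$.

**Theorem 5.1.** *In both variants, $\mathbf E N\le G(k+\mathbf E N_{\rm par})$, and the tree is finite whenever $N$ is finite. In the pardon variant, for every $c$ and $n$, the expected number of leaves of $\mathcal T_n$ that hold $c$ unpardoned is at most $G$.*

A copy is made only if $p_u(c)<1$. So the copy of a center $c$ of height $a$ has weight at most $w_u(c)\,g(r,a)$, where
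$$g(r,a)=e^{1-(1+\beta)p_u(c)}=\exp\Big(1-\frac{\kappa|r-a|}{\eta r}\Big).$$
Since $\kappa\ge1$ and $e^{1-1/(2\eta)}\le\eta/2$,
$$g(r,a)\le(\eta/2)^\kappa\le\eta\,2^{-\kappa}\qquad\text{whenever }|r-a|\ge r/2.\tag{4}$$

**Lemma 5.2.** *On every downward path, the tolls of the steps to outer children sum to at most $2H$.*

*Proof.* In the list variant, centers with $a(c)>r/2$ bring weight at most $2^{-\kappa}W_u^*$ to the outer child, by (2). The others bring at most $\eta2^{-\kappa}W_u^*$, by (4). So an outer step multiplies $W^*$ by at most $(1+\eta)2^{-\kappa}\le2^{-\kappa/2}$. Inner steps leave $W^*$ unchanged, and $W^*$ always lies in $[e^{-\beta},k]$. The bound follows.

In the pardon variant, an outer child receives only centers of positive height. It therefore has at most half as many centers as the preceding anchor node, and there are at most $\log_2k$ outer steps. ∎

Let $O_u$ be the weight of the centers of $C_u$ on the outer side of $\omega_u$. Let $\Delta_u$ be the weight of the copies made at $u$, not counting pardons. Conditioning on $u$ will always mean conditioning on the cuts at its proper ancestors, which we call its *history*.

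**Lemma 5.3.** *We have $\mathbf E[\Delta_u\mid u]\le202\,\eta\,\mathbf E[O_u\mid u]$. In the pardon variant, this also holds for the contribution of each center separately.*

*Proof.* Fix $i$ and $\sigma$. Let $h(r)=1/\kappa$ for admissible $r$, and $h(r)=0$ otherwise. The function $h$ is nonincreasing. A center of height $a>0$ contributes $t_uw_u(c)F(a)$ to $\mathbf E[O_u\mid u]$, where
$$F(a)=\int_0^a r\,h(r)\,dr\ge\frac{a^2h(a/2)}8 .$$

In the pardon variant, centers with $a(c)\le r/2$ are not copied. In the list variant, their copies weigh at most $\eta2^{-\kappa}W^*_u$ in total, which is $\eta$ times the right side of (2). So in both variants,
$$\Delta_u\le\sum_{c\in C_u:\ r<2a(c)}w_u(c)\big(\eta+g(r,a(c))\big).$$
For $r\le a/2$, we have $g\le\eta$ by (4). For $a/2<r<2a$, we have $g\le e^{1-|r-a|/(2\eta a)}$ and $rh(r)\le2a\,h(a/2)$. Therefore
$$\int_0^{2a}(\eta+g(r,a))\,r\,h(r)\,dr\le2\eta F(a)+2a\,h(a/2)\big(\tfrac32+4e\big)\eta a\le202\,\eta F(a).$$
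Sum over $i$, $\sigma$, and the centers. In the pardon variant no weight was attributed to another center, so the bound holds center by center. ∎

*Proof of Theorem 5.1.* Let $\rho=e^{-500\eta}$, so that $1-\rho\ge250\eta$. Let $j(u)$ be the number of outer steps from the root to $u$. Give each pair $(u,c)$ with $c\in C_u$ the potential $\rho^{j(u)}w_u(c)$. By Lemma 5.2, $j(u)\le2H$. So each pair has potential at least $\rho^{2H}e^{-\beta}=1/G$.

Apart from pardons, the children of $u$ have total potential at most
$$\rho^{j(u)}\big(W_u-(1-\rho)O_u+\Delta_u\big).$$
By Lemma 5.3, its conditional expectation is at most $\rho^{j(u)}W_u$, the potential of $u$. Each pardon adds at most $1$. Hence the leaves of $\mathcal T_n$ have expected total potential at most $k+\mathbf EN_{\rm par}$. Letting $n\to\infty$ gives the bound on $\mathbf EN$.

In the pardon variant, the same argument applies to the pairs $(u,c)$ in which a fixed center $c$ is unpardoned. Their potential starts at $1$, and pardons add nothing to it. This gives the last claim.

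Finally, if $N$ is finite, there are finitely many binary nodes. Each unary node makes an outer step, so every path has at most $2H$ of them. Thus the tree is finite. ∎

## 6 Approximation Factor

### 6.1 Charges and Short Cuts

Suppose that $f(u,\omega)\ge0$ depends only on the history of $u$ and on a cut $\omega$. Conditioning on each node in turn gives
$$\mathbf E\sum_uf(u,\omega_u)=\mathbf E\sum_ut_u\int f(u,\omega)\,d\mu_u(\omega).\tag{5}$$
The history of $u$ determines whether $u$ is on a given route, so (5) applies to sums over routes.

For a point $x$ and any $c\in C$, let $p_u(x,c)$ equal $p_u(c)$ if $\omega_u$ separates $x$ from $c$, and $0$ otherwise. At each node $u$ on the route of $x$, the center $c$ is charged at most $p_u(x,c)$. So these quantities must add up to at least $1$ by the time $c$ is lost or pardoned on the route. The factors $r$ and $\kappa$ in the charge cancel those in the density, and we get
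$$\mathbf E[p_u(x,c)\mid u]\le t_u\sum_i\int_0^{|x_i-c_i|}\frac s\varepsilon\,ds=t_u\frac{\|x-c\|^2}{2\varepsilon}.\tag{6}$$

Call a cut *short* for $c\in C_u$ if $r\le a(c)/2$. Short cuts are admissible, so
$$\mathbf E\big[\kappa_u\mathbf 1\{\omega_u\text{ is short for }c\}\mid u\big]=t_u\frac{\|c-m^u\|^2}8 .\tag{7}$$

**Lemma 6.1.** *Fix a center $c$ and a route from a node $v$. The nodes of the route that hold $c$ and whose cut is short for $c$ have total toll at most $4H$. Consequently, the sum*
$$Z_c=\sum_{u\text{ on the route}:\ c\in C_u}t_u\|c-m^u\|^2$$
*satisfies $\mathbf E[Z_c\mid v]\le32H$.*

*Proof.* Outer steps contribute at most $2H$, by Lemma 5.2. An inner step at a short cut charges $c$ at least $\kappa_u/\varepsilon$.

In the pardon variant, such a step removes $c$, because the cut is not near $c$. So there is at most one. In the list variant, $c$ survives all such steps except possibly the last. The steps it survives have total toll less than $\varepsilon\le H$, and the last has toll at most $H$.

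The bound on $Z_c$ follows from (5) and (7). ∎

### 6.2 Large Trees

**Lemma 6.2.** *For $k\ge2$ and $0<b\le\ln k$, the list variant has at most $e^{b/10}k$ leaves in expectation. Each list has $O(\log k)$ centers. For every point $x$, the list $S(x)$ at its leaf satisfies*
$$\mathbf E[\operatorname{dist}(x,S(x))^2]\le(2+128H/\varepsilon)\operatorname{dist}(x,C)^2 .$$

*Proof.* The first two claims follow from Theorem 5.1 and Lemma 5.2.

Let $c$ be the center nearest to $x$. Let $U$ be the set of internal nodes on the route of $x$ that hold $c$, and put $M=\min_{u\in U}\|c-m^u\|$. If $c$ is lost, then $\sum_{u\in U}p_u(x,c)\ge1$. Hence
$$M^2\,\mathbf 1\{c\text{ is lost}\}\le\sum_{u\in U}\|c-m^u\|^2\,p_u(x,c).$$
By (5), (6), and Lemma 6.1, the right side has expectation at most $16(H/\varepsilon)\|x-c\|^2$.

If $c$ is not lost, it belongs to $S(x)$. Otherwise, the center nearest to the anchor attaining $M$ belongs to $S(x)$ and is within $2M$ of $c$. So
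$$\operatorname{dist}(x,S(x))^2\le2\|x-c\|^2+8M^2\,\mathbf 1\{c\text{ is lost}\},$$
and the lemma follows. ∎

Very short lists can be handled by an exhaustive tree.

**Lemma 6.3.** *For every set $S$ of $n\ge2$ points, there is a random threshold tree $\mathcal T$ with at most $n^{2n^4}$ leaves, labeled from $S$, such that $\mathbf E\|x-\mathcal T(x)\|^2\le130\operatorname{dist}(x,S)^2$ for all $x$.*

*Proof.* Let $\pi_i$ be the average of $(s_i-s'_i)^2/\|s-s'\|^2$ over all pairs of distinct points $s,s'\in S$. Draw $K=2n^4$ independent coordinates $i_1,\dots,i_K$ from the distribution $\pi$. Define a seminorm by
$$\|z\|_*^2=\frac1K\sum_{j=1}^K\frac{z_{i_j}^2}{\pi_{i_j}} .$$
Then $\mathbf E\|z\|_*^2\le\|z\|^2$ for every $z$.

For a pair $s,s'$, the ratio $\|s-s'\|_*^2/\|s-s'\|^2$ is an average of $K$ independent variables with mean $1$ and values in $[0,n^2/2]$. By Chebyshev's inequality, it is below $1/2$ with probability at most $2n^2/K$. So with probability at least $1/2$, all these ratios are at least $1/2$. Resample until this happens. Afterwards, $\mathbf E\|z\|_*^2\le2\|z\|^2$.

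In each sampled coordinate $i$, the tree rounds $x_i$ to the nearest value $\hat x_i\in\{s_i:s\in S\}$. This takes at most $n^K$ leaves. The label is the point $\hat s\in S$ that minimizes $\|\hat x-\hat s\|_*$. If $s\in S$ is nearest to $x$, then
$$\|\hat s-s\|_*\le2\|\hat x-s\|_*\le4\|x-s\|_* .$$
Thus $\mathbf E\|\hat s-s\|^2\le32\,\mathbf E\|x-s\|_*^2\le64\|x-s\|^2$. Now use $\|x-\hat s\|^2\le2\|x-s\|^2+2\|s-\hat s\|^2$. ∎

**Completing the tree.** For $b>\ln^{1/4}k$, we build the tree in three rounds, each with fresh randomness. A leaf whose list has one element is labeled at once.

1. Apply Lemma 6.2 to $C$. The lists have size $O(\log k)$.
2. At each leaf, apply Lemma 6.2 to its list $S$, with $|S|$ in place of $k$ and $\ln|S|$ in place of $b$. The attached tree has at most $|S|^{1.1}$ leaves in expectation. The new lists have size $O(\log\log k)$.
3. At each new leaf, attach the tree of Lemma 6.3 for its list.

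By (1), the first round loses a factor $O(\alpha(k,\delta))$ in squared distance, and the other two lose $O(1)$ each. The last two rounds multiply the expected number of leaves by $\exp(O((\log\log k)^5))$. We choose $k_0$ so that this factor is at most $\exp(\frac25\ln^{1/4}k)\le e^{2b/5}$ for all $k\ge k_0$. We have proved the following.

**Corollary 6.4.** *If $k\ge k_0$ and $\ln^{1/4}k<b\le\ln k$, the completed tree has at most $e^{b/2}k$ leaves in expectation. For every $x$, it satisfies $\mathbf E\|x-\mathcal T(x)\|^2\le O(\alpha(k,\delta))\operatorname{dist}(x,C)^2$.*

### 6.3 Bounds on the Diameter

Sections 6.3–6.5 concern the pardon variant. We first show that a route spends little time at nodes of large diameter.

**Lemma 6.5.** *Consider the route of any point from a node $v$. For every $z>0$ and every nondecreasing $f:(0,\infty)\to[0,\infty)$,*
$$\mathbf E\Big[\sum_{u:\ D_u^2\ge z}t_u\Bigm|v\Big]\le\frac\Lambda z,\qquad\quad \mathbf E\Big[\sum_ut_uf(D_u^2)\Bigm|v\Big]\le\Lambda\int_0^\infty\frac{f(z)}{z^2}\,dz .$$

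*Proof.* All expectations are conditional on $v$. By (7), the cut at a node $u$ holding $c$ is short for $c$ with probability $s_u=t_u\|c-m^u\|^2/8$. Let $K_c$ count these short cuts along the route.

Since $1-s_u/2\le e^{-s_u/2}$, the quantity $e^{Z_c/16}2^{-K_c}$, evaluated on successive prefixes of the route, is a supermartingale. Lemma 6.1 gives $K_c\le4H$, so $\mathbf E e^{Z_c/16}\le2^{4H}$. By Jensen's inequality,
$$\mathbf E\max_cZ_c\le16\ln(k\,2^{4H})\le56H .$$

The nodes with $D_u^2\ge z$ form a prefix of the route. For any such node $u$, choose $c,c'\in C_u$ with $\|c-c'\|^2\ge z$. Every node $u'$ of the route up to and including $u$ holds both centers, and
$$z\le2\|c-m^{u'}\|^2+2\|c'-m^{u'}\|^2 .$$
Multiply by $t_{u'}$ and sum. The total duration of the prefix is then at most $4\max_cZ_c/z$, which proves the first bound.

The second bound follows by integrating the first over the level sets of $f$. ∎

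### 6.4 Cost of Pardons

Define
$$\Psi=\sum_{(u,c)}\min\{\lambda,\ n_u(c)D_u^2\},$$
where the sum is over pairs such that $u$ is internal, $u$ holds $c$ unpardoned, and $\omega_u$ is near $c$.

**Lemma 6.6.** *We have $\mathbf EN_{\rm par}\le\zeta k$ and $\mathbf E\Psi\le O(\alpha(k,\delta))\operatorname{cost}(X,C)$.*

*Proof.* If $\operatorname{cost}(X,C)=0$, every $n_u(c)$ is zero and there is nothing to prove. So assume $\lambda>0$.

Fix $c$ and write $\operatorname{cost}_c=\sum_{x\in X_c}\|x-c\|^2$. The nodes holding $c$ unpardoned split into disjoint routes of the point $c$. Each route starts at the root or at a node that receives an unpardoned copy of $c$. Routes that start by depth $n$ reach distinct leaves of $\mathcal T_n$. By Theorem 5.1, the expected number of routes is at most $G$.

We bound the contribution of one route to $\Psi$, conditional on its first node. Let
$$n_i(s)=|\{x\in X_c:|x_i-c_i|\ge s\}|,\qquad \psi_i(z)=\int_0^\infty\min\{\lambda,z\,n_i(s)\}\,ds .$$
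A cut $(i,\xi)$ near $c$ has density $r<2|c_i-m_i^u|$. It separates at most $n_i(|\xi-c_i|)$ points of $X_c$ from $c$. By (5) and Cauchy–Schwarz, the expected contribution of the route is at most
$$4\,\mathbf E\sum_ut_u\sum_i|c_i-m^u_i|\,\psi_i(D_u^2)\le4\big(\mathbf EZ_c\big)^{1/2}\Big(\sum_i\mathbf E\sum_ut_u\,\psi_i(D_u^2)^2\Big)^{1/2}.\tag{8}$$

Let $\phi_i$ be the step function whose value on $(j-1,j]$ is the $j$-th largest of the numbers $|x_i-c_i|$, $x\in X_c$, and which vanishes beyond $|X_c|$. Then $\psi_i(z)=z\int_0^{\lambda/z}\phi_i$. Substitute $s=\lambda/z$ and apply Hardy's inequality:
$$\int_0^\infty\frac{\psi_i(z)^2}{z^2}\,dz=\lambda\int_0^\infty\Big(\frac1s\int_0^s\phi_i\Big)^2ds\le4\lambda\sum_{x\in X_c}(x_i-c_i)^2 .$$
The function $\psi_i$ is nondecreasing, so Lemma 6.5 applies to $\psi_i^2$. Also $\mathbf EZ_c\le\Lambda$ by Lemma 6.1. Hence (8) is at most $8\Lambda\sqrt{\lambda\operatorname{cost}_c}$.

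Summing over routes and centers gives
$$\mathbf E\Psi\le8G\Lambda\sum_c\sqrt{\lambda\operatorname{cost}_c}\le8G\Lambda\sqrt{\lambda k\operatorname{cost}(X,C)}=\zeta\lambda k .$$
Each pardon contributes $\lambda$ to $\Psi$, so $\mathbf EN_{\rm par}\le\zeta k$. Finally,
$$\zeta\lambda k=\frac{64G^2\Lambda^2}{\zeta}\operatorname{cost}(X,C)=\frac{32\Lambda^2}{\sinh(b/5)}\operatorname{cost}(X,C),$$
and $\sinh(b/5)=\Omega(b+b^2)$. ∎

By Theorem 5.1, the tree is almost surely finite, and
$$\mathbf EN\le G(1+\zeta)k=e^{b/2}k.\tag{9}$$

### 6.5 Cost of Separation

For $x\in X_c$, put $R=\|c-\mathcal T(x)\|$. The cost of $x$ is at most $2\|x-c\|^2+2R^2$.

Suppose that $R>0$, and let $u^*$ be the last node on the route of $x$ that holds $c$. Then $u^*$ is binary, its cut separates $x$ from $c$, and $R\le D_{u^*}$. At least one of the following holds.

- **(A)** The center $c$ is unpardoned at $u^*$, and the cut is near $c$.
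- **(B)** The center $c$ is already marked as pardoned at $u^*$.
- **(C)** The cut at $u^*$ is not near $c$.

In case (A) the pardon was refused, so $n_{u^*}(c)D_{u^*}^2\le\lambda$. At most $n_{u^*}(c)$ points share the pair $(u^*,c)$. Therefore
$$\sum_{x\in X}R^2\,\mathbf 1_{\rm(A)}\le\Psi.\tag{10}$$

For the other two cases, fix $x\in X_c$ and put $A=\Lambda/\varepsilon$. Let $U_z$ be the set of nodes on the route of $x$ with $D_u^2\ge z$. Write $u\prec v$ if $u$ is a proper ancestor of $v$.

**Lemma 6.7.** $\mathbf E[R^2\,\mathbf 1_{\rm(B)}]\le2A\|x-c\|^2$.

*Proof.* In case (B), the charges to $c$ up to and including the node that grants the pardon sum to at least $1$. So do the later charges, up to and including $u^*$. If $R^2\ge z$, all these nodes lie in $U_z$. Hence
$$\sum_{u\prec v\text{ in }U_z}p_u(x,c)\,p_v(x,c)\ge1 .$$

Apply (6) and Lemma 6.5 to the sum over $v$, conditioning on the successor of $u$ on the route. Then apply them to the sum over $u$. This shows that the double sum has expectation at most $(A\|x-c\|^2/z)^2$. By Markov's inequality,
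$$\mathbf E[R^2\,\mathbf 1_{\rm(B)}]\le\int_0^\infty\min\Big\{1,\frac{A^2\|x-c\|^4}{z^2}\Big\}dz=2A\|x-c\|^2 .\qquad∎$$

**Lemma 6.8.** $\mathbf E[R^2\,\mathbf 1_{\rm(C)}]\le\big(4A+\Lambda\ln(4A)+17\Lambda\big)\|x-c\|^2$.

*Proof.* Consider the cuts $\omega=(i,\xi)$ that separate $x$ from $c$ and have some center of $C$ on the side of $x$. Let $\nu$ be the measure on these cuts with density $2|\xi-c_i|\,d\xi$. Its total mass is at most $\|x-c\|^2$.

For such a cut, let the *fallback center* $c_\omega$ be the center of $C$ on the side of $x$ that is nearest to $c$. Put
$$M_\omega=\|c-c_\omega\|,\qquad z_\omega=4A\big(M_\omega^2+\|x-c\|^2\big).$$
These quantities do not depend on the tree. Note that $z_\omega\ge4M_\omega^2$ and $z_\omega\ge A\|x-c_\omega\|^2$.

Call a node $u$ on the route *bad* if it is binary, it holds $c$, and its cut separates $x$ from $c$ without being near $c$. A cut that makes $u$ bad has $r\le2|\xi-c_i|$, so $\mu_u\le\nu$ on these cuts. It also has $M_\omega\le D_u$, because a binary node has centers on both sides of its cut.

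In case (C), the node $u^*$ is bad. With $\omega=\omega_{u^*}$, we have
$$R^2\le4A\|x-c\|^2+\min\{D_{u^*}^2,\,4AM_\omega^2\}+(R^2-z_\omega)^+.\tag{11}$$

*The second term.* Let $f_\omega(z)=\min\{z,4AM_\omega^2\}\,\mathbf 1\{z\ge M_\omega^2\}$. This function is nondecreasing, and $\int_0^\infty f_\omega(z)z^{-2}dz=1+\ln(4A)$. The second term of (11) is at most the sum of $f_{\omega_u}(D_u^2)$ over bad nodes. By (5) and Lemma 6.5, its expectation is at most
$$\int\mathbf E\sum_ut_uf_\omega(D_u^2)\,d\nu(\omega)\le\Lambda(1+\ln(4A))\|x-c\|^2 .$$

*The third term.* Suppose that $z_\omega\le z\le R^2$. Then $\|c_\omega-\mathcal T(x)\|\ge R-M_\omega\ge\sqrt z/2$. So $c_\omega$ is lost on the route, and every node of the route that holds it lies in $U_{z/4}$. The quantities $p_v(x,c_\omega)$ therefore sum to at least $1$ over $v\in U_{z/4}$.

The node $u^*$ also lies in $U_{z/4}$. It contributes nothing to that sum, since $x$ and $c_\omega$ are on the same side of its cut. Thus $Y_z\ge1$, where
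$$Y_z=\sum_{u\ne v\text{ in }U_{z/4}}\mathbf 1\{u\text{ is bad and }z_{\omega_u}\le z\}\;p_v(x,c_{\omega_u})$$
is a sum over ordered pairs. It follows that the third term of (11) is at most $\int_0^\infty Y_z\,dz$.

To bound $\mathbf EY_z$, set
$$I_z=\int\mathbf 1\{z_\omega\le z\}\,\frac{\|x-c_\omega\|^2}{2\varepsilon}\,d\nu(\omega).$$

First take the pairs with $u\prec v$. Condition on the successor of $u$, which fixes $c_{\omega_u}$. By (6) and Lemma 6.5, the sum over $v$ has expectation at most $(4\Lambda/z)\|x-c_{\omega_u}\|^2/(2\varepsilon)$. Now sum over $u$, using (5), the bound $\mu_u\le\nu$, and Lemma 6.5. The result is at most $(4\Lambda/z)^2I_z$.

Next take the pairs with $v\prec u$. Apply (5) at $u$, whose history includes the cut at $v$. The expected sum is at most
$$\int\mathbf 1\{z_\omega\le z\}\;\mathbf E\sum_{v\prec u\text{ in }U_{z/4}}p_v(x,c_\omega)\,t_u\;d\nu(\omega).$$
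Lemma 6.5, applied from the successor of $v$, bounds the expected sum of the $t_u$ by $4\Lambda/z$. Then (6) and Lemma 6.5 bound the sum over $v$. The result is again at most $(4\Lambda/z)^2I_z$.

Consequently,
$$\int_0^\infty\mathbf EY_z\,dz\le32\Lambda^2\int_0^\infty\frac{I_z}{z^2}\,dz=16\Lambda\int\frac{A\|x-c_\omega\|^2}{z_\omega}\,d\nu(\omega)\le16\Lambda\|x-c\|^2 .$$
Adding the bounds for the three terms of (11) proves the lemma. ∎

### 6.6 Proof of Theorem 1.1

In the pardon variant, (3) gives $\ln(4A)=\ln(4\Lambda)+\ln(1/\varepsilon)=O(1/\varepsilon)$. So the bounds of Lemmas 6.7 and 6.8 are both $O(A)\|x-c\|^2$, and $A=O(\alpha(k,\delta))$ by (1). Together with (10) and Lemma 6.6, this yields
$$\mathbf E[\operatorname{cost}(X,\mathcal T)]\le O(\alpha(k,\delta))\operatorname{cost}(X,C).$$
Corollary 6.4 gives the same bound for the list variant.

By (9) and Corollary 6.4, a run of either variant has at most $\sqrt{1+\delta}\,k\le(1+\delta/2)k$ leaves in expectation. Almost surely $\mathcal T(c)=c$ for every center $c$, so there are at least $k$ leaves. Apply Markov's inequality to the number of leaves minus $k$. A run stays within $(1+\delta)k$ leaves with probability at least $1/2$. Restarting therefore takes at most two runs in expectation and at most doubles the expected cost.

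A run stops once it exceeds $(1+\delta)k\le k^2$ leaves, and each path has $O(\log k)$ unary nodes. So a run creates polynomially many nodes. For fixed $i$ and $\sigma$, the toll is a step function of $r$ with at most $k$ steps. Hence each cut can be sampled with polynomially many operations on real numbers. ∎

## 7 Lower Bound on the Bi-criteria Approximation

We now prove Theorem 1.2. Throughout, $k$ is sufficiently large and $b=\ln(1+\delta)\ge k^{-1/10}/2$.

Suppose first that $b>(\ln k)/768$, so that $\alpha(k,\delta)=O(1)$. Let $X$ consist of $n\ge2(1+\delta)k$ standard basis vectors. A cluster of $s\ge1$ of them has optimal cost $s-1$. So every tree within the budget costs at least $n/2$, whereas $\operatorname{OPT}_k(X)=n-k$. This proves the theorem in this range.

From now on, assume that $b\le(\ln k)/768$.

**The instance.** Let
$$q=\Big\lfloor\frac{\ln k}{96b}\Big\rfloor,\qquad d=\lceil300\ln k\rceil .$$
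Then $8\le q\le k^{1/10}\ln k$. Choose $c^1,\dots,c^k$ independently and uniformly from $\{1,\dots,q\}^d$. The $j$-th cluster of $X$ is $c^j+\{0,1\}^d$. Placing a center in the middle of each cluster gives $\operatorname{OPT}_k(X)\le|X|d/4$.

A *box* is a product of $d$ nonempty intervals of $\{1,\dots,q+1\}$. For a box $Q$, let $P_c(Q)$ be the fraction of $c+\{0,1\}^d$ that lies in $Q$. Define $\operatorname{vol}(Q)=\mathbf E_cP_c(Q)$, where $c$ is uniform in $\{1,\dots,q\}^d$. This is a product probability measure. In each coordinate, it gives every value mass at least $1/(2q)$.

The next lemma says that small boxes tend to break the clusters they meet into small pieces.

**Lemma 7.1.** *Every box $Q$ satisfies $\mathbf E_c[P_c(Q)^2]\le\operatorname{vol}(Q)^{1+1/(4q)}$.*

*Proof.* Both sides factor over the coordinates, so we may take $d=1$. The full interval gives equality. For any other interval, some $c$ has $P_c(Q)=1/2$. Hence $\mathbf E_c[P_c(Q)-P_c(Q)^2]\ge1/(4q)$. With $v=\operatorname{vol}(Q)$, we get
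$$\mathbf E_c[P_c(Q)^2]\le v-\frac1{4q}\le v\,e^{-1/(4qv)}\le v^{1+1/(4q)},$$
because $e^{-1/v}\le v$. ∎

**Lemma 7.2.** *With positive probability, both of the following hold.*

1. *Any two points from different clusters are at distance at least $q\sqrt d/8$.*
2. *Every box $Q$ satisfies $\frac1k\sum_jP_{c^j}(Q)^2\le\operatorname{vol}(Q)^{1+1/(4q)}+k^{-2/5}$.*

*Proof.* For $j\ne l$, the variables $(c^j_i-c^l_i)^2/q^2$ are independent, lie in $[0,1]$, and have mean $(1-q^{-2})/6\ge1/16+1/10$. By Hoeffding's inequality, $\|c^j-c^l\|<q\sqrt d/4$ has probability at most $e^{-d/50}\le k^{-6}$. If this happens for no pair, points from different clusters are at distance at least $q\sqrt d/4-\sqrt d\ge q\sqrt d/8$.

By Lemma 7.1 and Hoeffding's inequality, a fixed box violates the second property with probability at most $\exp(-2k^{1/5})$. There are at most $(q+1)^{2d}=\exp(O(\ln^2k))$ boxes. A union bound over pairs and boxes completes the proof. ∎

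*Proof of Theorem 1.2.* Fix an instance satisfying Lemma 7.2 and a tree with at most $e^bk$ leaves. Remove the nodes that no grid point reaches, and identify each remaining node with its box.

Call a data point *served* if its distance to the label of its leaf is less than $q\sqrt d/16$. By the first property, each leaf $\ell$ serves points of at most one cluster. Denote that cluster by $j(\ell)$, chosen arbitrarily if the leaf serves no point.

Let $\tau=k^{-1/8}$. Fewer than $k^{1/8}$ leaves have volume above $\tau$. Together they serve at most a $k^{-7/8}$ fraction of $X$.

Every other leaf lies at or below a topmost node of volume at most $\tau$. Let $\mathcal Q$ be the set of these topmost nodes. Their boxes are disjoint. A child has at least a $1/(2q)$ fraction of its parent's volume, so $|\mathcal Q|\le2q/\tau$. By the second property,
$$\frac1k\sum_{\ell:\ \operatorname{vol}(\ell)\le\tau}P_{c^{j(\ell)}}(\ell)^2\le\frac1k\sum_{Q\in\mathcal Q}\sum_jP_{c^j}(Q)^2\le\tau^{1/(4q)}+\frac{2q}{\tau}k^{-2/5}\le e^{-3b}+2k^{-7/40}\ln k .$$
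There are at most $e^bk$ such leaves, and $e^b\le k^{1/768}$. By Cauchy–Schwarz, the fraction of $X$ that they serve is at most
$$\frac1k\sum_{\ell:\ \operatorname{vol}(\ell)\le\tau}P_{c^{j(\ell)}}(\ell)\le\sqrt{e^{-2b}+k^{-1/6}}\le e^{-b}+\tfrac12e^bk^{-1/6}.$$

In total, at most an $e^{-b}+k^{-1/7}$ fraction of $X$ is served. Since $1-e^{-b}\ge b/(1+b)$ and $b\ge k^{-1/10}/2$, at least a $b/(2+2b)$ fraction is not served. Each unserved point costs at least $q^2d/256$. Therefore
$$\frac{\operatorname{cost}(X,\mathcal T)}{\operatorname{OPT}_k(X)}\ge\frac{b\,q^2}{128(1+b)}=\Omega\Big(\frac{\ln^2k}{b+b^2}\Big)=\Omega(\alpha(k,\delta)).\qquad∎$$
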